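# Optimal Deterministic Competitive Ratios for Online Submodular Reassignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the submodular reassignment problem of Kakimura, Kamiyama, Kobayashi and Okamoto, $n$ workers are divided between two tasks and are reallocated once, after a submodular objective is revealed. We study the online version. A new nonnegative submodular loss function arrives in every round, and an algorithm pays its loss plus the number of workers it moves. This is a metrical task system with $2^n$ states, for which the general deterministic competitive ratio is $2^{n+1}-1$. We prove that the optimal deterministic ratio is exactly $2n+1$, and we attain it with $O(n)$ submodular function minimizations per round. If a minimizer must be chosen in every round, the optimal ratio is exactly $n$. We show that the work function algorithm attains this ratio, using the dimension of a subvariety of a Grassmannian as a potential.

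We also treat unequal prices for moving workers. For price classes of sizes $n_1,\dots,n_\ell$, where each price divides the next, the supremum of the optimal deterministic ratio is $2\prod_j(n_j+1)-1$. Without divisibility, it is larger by a factor of at most $5/4$. Finally, for any fixed number $m\ge3$ of tasks and unit prices, the ratio lies between $\Omega(n^3/\log n)$ and $O(n^3)$, and it is exponential if minimizers must be chosen.

**2012 ACM Subject Classification** Theory of computation → Online algorithms; Theory of computation → Submodular optimization and polymatroids

**Keywords and phrases** Submodular function, Competitive analysis, Metrical task system, Work function algorithm, Distributive lattice

## 1 Introduction

This paper studies the following online problem. Let $U$ be a set of $n\ge1$ workers. Each worker $u$ has a *price* $w(u)>0$, and the distance between $X,Y\subseteq U$ is $w(X\triangle Y)=\sum_{u\in X\triangle Y}w(u)$. An initial set $X_0$ is given. In round $t=1,2,\dots,T$, a submodular function $f_t\colon2^U\to\mathbb R_{\ge0}$ is revealed, and we choose $X_t\subseteq U$ without knowing the later functions. We consider two models.

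- In the *loss model*, we pay $w(X_{t-1}\triangle X_t)+f_t(X_t)$.
- In the *minimizer model*, we must choose $X_t\in\arg\min f_t$, and we pay $w(X_{t-1}\triangle X_t)$.

We call this the *online submodular reassignment problem*.

An algorithm is *$c$-competitive* if its total cost satisfies $\mathrm{ALG}\le c\cdot\mathrm{OPT}+\beta$. Here OPT is the least cost achievable with all functions known in advance, and $\beta$ does not depend on the sequence of functions. The *optimal ratio* is the infimum of such $c$ over deterministic algorithms.

### 1.1 Motivation

Kakimura, Kamiyama, Kobayashi and Okamoto [15] consider a workforce divided into a set $X$ for one task and a set $U\setminus X$ for another. Synergy among workers makes the profit supermodular in $X$, so the shortfall from the best possible profit is a nonnegative submodular function. Given a distribution over finitely many such functions, they find in strongly polynomial time a set of least expected distance to a minimizer.

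Their model has one change of circumstances, drawn from a known distribution. The events that motivate it, such as absences and injuries, happen repeatedly, and each reallocation is the starting point of the next. The minimizer model describes this situation without a probabilistic assumption. The loss model also lets the employer tolerate a shortfall when a reallocation would be too expensive.

Submodularity makes it easy to optimize over the $2^n$ assignments. We ask whether it also makes up for not knowing the future, and by exactly how much.

### 1.2 Contributions

Let $w_1<\dots<w_\ell$ be the distinct prices. Let $U_j$ be the class of workers of price $w_j$, and put
$$n_j=|U_j|,\qquad N=\prod_{j=1}^{\ell}(n_j+1).$$
The prices are *divisible* if every $w_{j+1}/w_j$ is an integer. Our results on the optimal ratio are as follows.

| Setting | Loss model | Minimizer model |
|---|---|---|
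| Two tasks, unit prices | $2n+1$ | $n$ |
| Two tasks, supremum over divisible prices with given class sizes | $2N-1$ | $N-1$ |
| Two tasks, arbitrary prices | at most $(5N-3)/2$ | at most $3(N-1)/2$ |
| Fixed number $m\ge3$ of tasks, unit prices | $\Omega(n^3/\log n)$ and $O(n^3)$ | at least $2^{\lfloor n/3\rfloor}-1$ |

For arbitrary cost functions on $M$ states, the optimal ratios in the two models are $2M-1$ and $M-1$ [5, 18]. Our number $N$ counts the vectors of headcounts $(|X\cap U_j|)_j$. Thus, with two tasks, submodularity gives the ratio one would get if workers of equal price were indistinguishable, although the functions may distinguish them.

The first row extends from $2^U$ to every finite graded lattice, with the height in place of $n$, when infinite losses are allowed. For $2^U$ with unit prices, our algorithms use polynomially many oracle calls and arithmetic operations per round. We make no claim about running time in the other settings.

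For unit prices in the minimizer model, we give a second optimal algorithm: the classical work function algorithm is $n$-competitive under any tie-breaking rule.

### 1.3 Background and Literature

The two-stage problem was introduced in [15], and Kakimura and Schlotter [16] studied the parameterized complexity of its robust version. Offline multistage minimum cut is solvable in polynomial time [3]. Online submodular minimization has been studied in terms of regret [14]. Buchbinder, Naor and Wajc [7] study competitive recourse for submodular *maximization*.

The loss model is a metrical task system in the sense of Borodin, Linial and Saks [5]. We know of no published deterministic bounds for our two models better than the general $2^{n+1}-1$ and $2^n-1$. Bubeck and Rabani [6] study a different restriction of task systems, to few types of requests.

The closest positive results concern convex function chasing, which has ratio $O(n)$ in dimension $n$ [1, 22], for every norm [22]. One can chase the Lovász extensions of the $f_t$ and round at a single random threshold. This gives a randomized $O(n)$-competitive algorithm against an oblivious adversary, for all prices. It relies on the threshold being hidden. Indeed, our lower bound shows that with $n$ distinct prices the deterministic ratio can approach $2^{n+1}-1$.

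Several ideas in our proofs have earlier sources. Continuous time, phases, and averaging over many offline solutions come from [5, 18]. Nesting phases by price is familiar from weighted server problems [12]. Intersecting the surviving candidates is related to the closure algorithm in learning theory [2], and the rule in Section 3.3 resembles maximum adjacency orderings [20]. Ene and Vondrák [11] used lattice constraints on three parts to prove hardness of submodular cost allocation.

The work function algorithm is usually analyzed through its extended cost [8, 17]. Coester, Koutsoupias and Zbysiński [9] recently proved the $k$-server conjecture by representing work functions through determinants. Our analysis is also algebraic. It represents the work function by ranks, as in the theory of gammoids [19], and its potential is the dimension of a variety.

## 2 Preliminaries

### 2.1 Lattices and Submodular Functions

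A finite lattice $P$ is *graded of height $h$* if all its maximal chains have $h+1$ elements. The *rank* of an element is its position, from $0$ to $h$, in such a chain. We measure distance in $P$ by shortest paths in the Hasse diagram. For example, $2^U$ has height $n$, and its distance is $|X\triangle Y|$.

A function $f$ on $P$ is *submodular* if $f(x)+f(y)\ge f(x\wedge y)+f(x\vee y)$ for all $x,y$. If $f$ is also nonnegative, then
$$f(x\wedge y)\le f(x)+f(y),\qquad f(x\vee y)\le f(x)+f(y).\tag{1}$$

Both models make sense on $P$. On a general lattice we allow the value $+\infty$, provided that each function is finite somewhere. The minimizers of a submodular function form a sublattice. Hence we can treat the minimizer model as a loss model, by replacing $f_t$ with the submodular function that is $0$ on $\arg\min f_t$ and $+\infty$ elsewhere.

By Birkhoff's representation theorem [4], every nonempty sublattice of $2^U$ is the solution set of a system of *elementary constraints*
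$$u\in Y,\qquad u\notin Y,\qquad u\in Y\Rightarrow v\in Y.$$
For $\arg\min f$, such a system can be computed in strongly polynomial time [15, Theorem 2.3]. The number of violated constraints in a system is a directed $s,t$-cut function, and so it is submodular.

### 2.2 Metrical Task Systems

We use two classical lower bounds. The second is the bound for $M-1$ servers on $M$ points.

▶ **Theorem 2.1** ([5, 18]). *On any metric space with $M\ge2$ points, no deterministic algorithm has ratio below $2M-1$ for arbitrary nonnegative losses. No deterministic algorithm has ratio below $M-1$ when each round forbids one point and only movement is paid.*

It is convenient to work in continuous time. A *stream* is a bounded time interval, partitioned into finitely many half-open *pieces* $[a,b)$, together with a loss function $f_\tau$ that is the same for all times $\tau$ in a piece. At time $\tau$, an online algorithm knows the stream up to and including $\tau$.

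A *path* $Y$ is a right-continuous step function from time to states. Its *loss* is $\int f_\tau(Y(\tau))\,d\tau$. A path is *regular* if it is constant on every piece, so a stream has only finitely many regular paths.

A sequence $f_1,\dots,f_T$ defines a stream with pieces $[t-1,t)$, and an offline solution defines a regular path.

▶ **Lemma 2.2** ([5]). *A path constructed online for this stream yields an online solution whose cost is at most the loss of the path, plus its movement, plus the diameter of the state space.*

**Proof.** In round $t$, simulate the path on $[t-1,t)$ and choose a visited state with the least value of $f_t$. This does not increase the loss. The triangle inequality bounds the movement, and the diameter pays for the initial move. ◀

## 3 Reduction to Monotone Sweeps

### 3.1 A Single Sweep

In this subsection, the state space is $P\times2^R$. Here $P$ is a graded lattice of height $h$ whose Hasse edges have length $\omega$, and $R$ is a possibly empty set of priced workers. We write a state as $x=(x^P,x^R)$. The distance $d$ is the sum of the distances in the two factors.

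Put $\|x\|=\omega\operatorname{rank}(x^P)+w(x^R)$, and define the *descent cost*
$$d^\downarrow(x,y)=d(x,y)+\|x\|-\|y\|.$$
The factor $2^R$ contributes $2w(x^R\setminus y^R)$. The factor $P$ contributes $2\omega$ for each downward edge on a shortest path from $x^P$ to $y^P$. This contribution is zero if $x^P\le y^P$, and otherwise lies between $2\omega$ and $2\omega h$. Along any path, the total movement and the total descent cost differ by at most $\omega h+w(R)$.

The *charge* of a path $Y$ on $(\sigma,\tau]$ is
$$C(Y;\sigma,\tau)=\int_\sigma^\tau f_\rho(Y(\rho))\,d\rho+\sum_{\sigma<\rho\le\tau}d^\downarrow(Y(\rho-),Y(\rho)).$$
A stream is *admissible* if each $f_\tau$ is nonnegative, is finite somewhere, and satisfies the first inequality in (1).

Fix an admissible stream and a *budget* $B$ with $0<B\le2\omega$. A *sweep* starting at time $\sigma$ is defined as follows. A regular path $Y$ is *alive* at time $\tau\ge\sigma$ if
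$$C(Y;\sigma,\tau)<B\quad\text{and}\quad f_\tau(Y(\tau))<\infty.$$
The times at which $Y$ is alive form a possibly empty interval $[\sigma,\rho)$, and some path is alive at $\sigma$. The sweep lasts until no path is alive or the stream ends. During the sweep, we put
$$H(\tau)=\bigwedge\{Y^P(\tau)\mid Y\text{ is alive at }\tau\}.$$
This is a right-continuous step function, and it can be determined online.

The *residual stream* of the sweep has state space $2^R$ and losses $g_\tau(Z)=f_\tau(H(\tau),Z)$. Its pieces are the original pieces, restricted to the sweep and cut at the jumps of $H$.

The next lemma is the main step. Although $H$ is defined by a very large family of paths, $h+1$ of them account for the entire sweep.

▶ **Lemma 3.1.** *The function $H$ is nondecreasing, and the residual stream is admissible. The residual stream has a regular path $Z$ such that, for every time $\tau$ in the sweep, $g_\tau(Z(\tau))$ is finite and the charge of $Z$ on $(\sigma,\tau]$ is less than $(h+1)B$.*

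**Proof.** Suppose that $Y$ is alive at $\tau$. Then $Y$ is alive throughout $[\sigma,\tau]$, and $Y^P$ is nondecreasing there because $B\le2\omega$. Hence $H$ is nondecreasing.

Let $I_1,\dots,I_k$ be the maximal intervals on which $H$ is constant, in order of time. Choose $\tau_i\in I_i$ so late that every path alive at $\tau_i$ stays alive and constant on the rest of $I_i$. This is possible because there are finitely many regular paths.

We select *witnesses* by processing $i=k,k-1,\dots,1$. Begin with one path alive at $\tau_k$. At step $i$, all witnesses selected so far are alive at $\tau_i$. Consider the meet of their $P$-components at $\tau_i$. While this meet is above $H(\tau_i)$, add a path alive at $\tau_i$ that lowers it. Let $\mathcal W_i$ be the set of witnesses at the end of step $i$.

Each addition strictly lowers the meet. Passing from $\tau_i$ to $\tau_{i-1}$ cannot raise it, because the witnesses are nondecreasing in $P$. Therefore at most $h+1$ witnesses are selected in total.

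For every $\tau\in I_i$, we have
$$\bigwedge_{Y\in\mathcal W_i}Y^P(\tau)=H(\tau).$$
Indeed, the left side is at least $H(\tau)$ because these witnesses are alive. It is at most its value at $\tau_i$, which is $H(\tau_i)=H(\tau)$.

Define $Z(\tau)=\bigcap_{Y\in\mathcal W_i}Y^R(\tau)$ for $\tau\in I_i$. This path is regular for the residual stream, and (1) gives
$$g_\tau(Z(\tau))\le\sum_{Y\in\mathcal W_i}f_\tau(Y(\tau))<\infty.$$
Since $g_\tau$ inherits the meet inequality from $f_\tau$, the residual stream is admissible.

The sets $\mathcal W_i$ shrink as time passes. So a worker who leaves $Z$ at a time $\tau\in I_i$ leaves some witness in $\mathcal W_i$ at that time. Thus the charge of $Z$ is at most the sum of the charges that the witnesses incur while alive. Up to any time in the sweep, each witness contributes at most $B$. The first witness contributes less than $B$, as it is still alive. ◀

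We run sweeps consecutively, starting a new one whenever the previous one ends. If a sweep ends before the stream does, every regular path of finite loss has charge at least $B$ on it. Charges add over consecutive intervals, so we obtain the following.

▶ **Lemma 3.2.** *Suppose that a stream starts at $\sigma$, and that a regular path $Y$ of finite loss satisfies $C(Y;\sigma,\tau)<qB$ for all times $\tau$ in the stream, where $q$ is an integer. Then at most $q$ sweeps begin.* ◀

▶ **Theorem 3.3.** *On a finite graded lattice of height $h\ge1$, there is a deterministic algorithm that is $(2h+1)$-competitive in the loss model and $h$-competitive in the minimizer model.*

**Proof.** Take $R=\emptyset$, $\omega=1$ and $B=2$, and follow $H$. An optimal solution has charge at most $\mathrm{OPT}+h$, so at most $(\mathrm{OPT}+h)/2+1$ sweeps begin.

By Lemma 3.1, the loss in one sweep is at most $2(h+1)$. In the minimizer model, a finite loss is zero. Descent cost arises only when a sweep begins, and it is then at most $2h$. The claim follows from Lemma 2.2. ◀

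### 3.2 Nested Sweeps

We return to $2^U$ with arbitrary prices, and define algorithms $\mathcal A_1,\dots,\mathcal A_\ell$ for admissible streams. Algorithm $\mathcal A_j$ controls $U_1\cup\dots\cup U_j$. It runs consecutive sweeps, called *level-$j$ sweeps*, with
$$P=2^{U_j},\qquad\omega=w_j,\qquad R=U_1\cup\dots\cup U_{j-1}$$
and a budget $B_j$. It assigns $U_j$ according to $H$. If $j>1$, it assigns $R$ by running a fresh copy of $\mathcal A_{j-1}$ on the residual stream of each sweep.

Set $B_\ell=2w_\ell$. For $j=\ell,\dots,2$, set
$$z_j=\frac{(n_j+1)B_j}{2w_{j-1}},\qquad q_j=\lceil z_j\rceil,\qquad B_{j-1}=\frac{(n_j+1)B_j}{q_j}=2w_{j-1}\frac{z_j}{\lceil z_j\rceil}.$$
We have $\frac43w_j\le B_j\le2w_j$ for all $j$. Indeed, the lower bound for $j$ gives $z_j\ge4/3$, and $z/\lceil z\rceil\ge2/3$ for all $z\ge4/3$. If the prices are divisible, then every $z_j$ is an integer and $B_j=2w_j$.

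▶ **Theorem 3.4.** *Let $\gamma=1$ if the prices are divisible, and $\gamma=3/2$ otherwise. There is a deterministic algorithm with ratio $N+\gamma(N-1)$ in the loss model and $\gamma(N-1)$ in the minimizer model.*

**Proof.** Run $\mathcal A_\ell$. By Lemmas 3.1 and 3.2, a level-$j$ sweep contains at most $q_j$ sweeps of level $j-1$. Put $N_j=\prod_{i>j}(n_i+1)$. Then a level-$\ell$ sweep contains at most
$$\prod_{i>j}q_i=N_jB_\ell/B_j$$
sweeps of level $j$.

By Lemma 3.1 with $R=\emptyset$, the loss of the algorithm in a level-$1$ sweep is at most $(n_1+1)B_1$. Its loss in a level-$\ell$ sweep is therefore at most $NB_\ell$, and is zero in the minimizer model.

The class $U_j$ incurs descent cost only when a level-$j$ sweep begins, and this cost is at most $2n_jw_j\le\gamma n_jB_j$. So the descent cost per level-$\ell$ sweep is at most
$$\gamma B_\ell\sum_{j=1}^{\ell}n_jN_j=\gamma B_\ell\sum_{j=1}^{\ell}(N_{j-1}-N_j)=\gamma B_\ell(N-1).$$
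Finally, at most $(\mathrm{OPT}+w(U))/B_\ell+1$ sweeps of level $\ell$ begin. Lemma 2.2 completes the proof. ◀

### 3.3 Implementation by Submodular Minimization

Assume unit prices, and suppose that each $f_t\colon2^U\to\mathbb R_{\ge0}$ is given by a value oracle.

In the minimizer model, the paths that are alive are the nondecreasing sequences of minimizers. Hence the algorithm of Theorem 3.3 moves to the least minimizer of $f_t$ that contains its current set. If there is none, or if $t=1$, it moves to the least minimizer of $f_t$. Both sets can be read off from the elementary constraints for $\arg\min f_t$.

In the loss model, we replace the witnesses by dual solutions.

▶ **Lemma 3.5.** *Let $f\colon2^U\to\mathbb R_{\ge0}$ be submodular, and let $X\subseteq U$. One submodular function minimization yields nonnegative numbers $y_*$ and $(y_v)_{v\notin X}$ such that*
$$f(Y)\ge y_*+\sum_{v\notin Y}y_v\qquad\text{for all }Y\supseteq X,$$
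*with equality for $Y=X$.*

**Proof.** Let $g(S)=f(X\cup S)-f(X)$ for $S\subseteq U\setminus X$. By Edmonds' min-max theorem [10], there is a vector $b$ with $b(S)\le g(S)$ for all $S$ and $\sum_v\min(b_v,0)=\min g$. Schrijver's minimization algorithm [21] finds one.

Put $y_v=\max(-b_v,0)$ and $y_*=f(X)+\min g\ge0$. Equality holds at $X$, and $f(Y)\ge f(X)-\sum_{v\in Y\setminus X}y_v$ for all $Y\supseteq X$. ◀

The algorithm first subtracts $\min f_t$ from $f_t$. This lowers ALG and OPT by the same amount, so it suffices to prove the ratio for the shifted functions.

It then works in continuous time, in *phases*. A phase starts with $X=\emptyset$ and with empty accounts $a_*$ and $(a_v)_{v\in U}$. The accounts $a_*$ and $(a_v)_{v\notin X}$ grow at the rates given by Lemma 3.5 for the current function and the current set $X$. When $a_v$ reaches $2$, worker $v$ joins $X$. When $a_*$ reaches $2$, a new phase starts.

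▶ **Theorem 3.6.** *For unit prices, this algorithm is $(2n+1)$-competitive in the loss model. Each round takes $O(n)$ submodular function minimizations and $O(n^2)$ further arithmetic operations and oracle calls.*

**Proof.** The loss in a phase equals the sum of the accounts, which is at most $2(n+1)$. Emptying $X$ has descent cost at most $2n$. As in Theorem 3.3, it remains to show that every path $Y$ has charge at least $2$ on every completed phase.

This is clear if $Y$ loses a worker during the phase, so assume that it does not. If $X\subseteq Y$ throughout the phase, the loss of $Y$ is at least $a_*=2$. Otherwise, consider the first time at which $X\not\subseteq Y$. Some $v\notin Y$ joins $X$ at this time. At all earlier times in the phase, we have $X\subseteq Y$ and $v\notin Y$. Hence the loss of $Y$ is at least $a_v=2$.

In particular, a phase cannot start and finish within one round, since staying at a minimizer has charge zero. So a round meets at most two phases, and the rates are computed at most $2(n+1)$ times. ◀

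## 4 Matching Lower Bounds

Number the workers of $U_j$ as $u_{j,1},\dots,u_{j,n_j}$. The *profile* of $X$ is the vector $(|X\cap U_j|)_j$, so there are $N$ profiles. For a profile $p$, let $S(p)$ consist of the first $p_j$ workers of each class $U_j$.

We define a cut function that penalizes the profile $p$. Let $a=u_{i,p_i}$ for the least $i$ with $p_i>0$. Let $b=u_{i',p_{i'}+1}$ for the least $i'$ with $p_{i'}<n_{i'}$. Let $\kappa_p(Y)$ be the number of violated constraints among
$$a\in Y\Rightarrow b\in Y,\qquad\qquad u_{j,k+1}\in Y\Rightarrow u_{j,k}\in Y\quad(1\le j\le\ell,\ 1\le k<n_j).$$
If $a$ does not exist, the first constraint is $b\in Y$. If $b$ does not exist, it is $a\notin Y$.

Next, we define sets $Y(q,p)$ for offline solutions to occupy. Put $Y(p,p)=S(p)$. For a profile $q\ne p$, let $j$ be the largest index with $q_j\ne p_j$. The set $Y(q,p)$ agrees with $S(q)$ on $U_j\cup\dots\cup U_\ell$. It contains all cheaper workers if $q_j>p_j$, and none of them if $q_j<p_j$.

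▶ **Lemma 4.1.** *The following hold.*

*(a) $\kappa_p(S(p))=1$, and $\kappa_p(X)\ge1$ for every $X$ of profile $p$.*

*(b) $\kappa_p(Y(q,p))=0$ for every $q\ne p$.*

*(c) If $j$ is the largest index with $p_j\ne p'_j$, then $Y(q,p)$ and $Y(q,p')$ agree on $U_j\cup\dots\cup U_\ell$ for every $q$.*

**Proof.** (a) The only set of profile $p$ that satisfies all constraints of the second kind is $S(p)$, and it violates the first constraint.

(b) The constraints of the second kind hold by construction. Let $j$ be the largest index with $q_j\ne p_j$. If $q_j>p_j$, then $b$ exists and belongs to a class of index at most $j$, so $b\in Y(q,p)$. If $q_j<p_j$, then similarly $a$ exists and $a\notin Y(q,p)$.

(c) If $q$ differs from $p$ at an index above $j$, the two sets are equal. Otherwise, both agree with $S(q)$ on $U_j\cup\dots\cup U_\ell$. ◀

▶ **Lemma 4.2.** *Let $w_j=K^{j-1}$ for an integer $K\ge2$. Put $\varepsilon=0$ if $\ell=1$, and $\varepsilon=2nN/K$ otherwise. The optimal ratio is at least $(2N-1)/(1+\varepsilon)$ in the loss model and at least $(N-1)/(1+\varepsilon)$ in the minimizer model, even for directed $s,t$-cut functions.*

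**Proof.** Fix an algorithm and a number $\eta\in(0,1)$. Whenever the current set of the algorithm has profile $p$, present the function $\eta\kappa_p$. By Lemma 4.1(a), the algorithm pays at least $\eta$ in every round, so its cost is unbounded. In the minimizer model, it must change its profile.

We maintain $M$ offline solutions, each labeled by a profile. In the minimizer model, each $q\ne p$ is used once as a label, so $M=N-1$. In the loss model, each $q\ne p$ is used twice and $p$ is used once, so $M=2N-1$. A solution labeled $q$ serves the round at $Y(q,p)$. By Lemma 4.1, these sets are all minimizers in the first case, and they have total loss $\eta$ in the second.

If the algorithm keeps its profile, no offline solution moves. Suppose that it changes its profile to $p'$, and let $j$ be the largest index with $p_j\ne p'_j$. The algorithm pays at least $D=w_j|p_j-p'_j|\ge1$. We change one label $p'$ into $p$, and update all positions for the next round.

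On $U_j\cup\dots\cup U_\ell$, the relabeled solution pays $D$, and by Lemma 4.1(c) the others pay nothing. On the cheaper classes, all solutions together pay at most $Mnw_j/K\le\varepsilon D$ if $j>1$, and nothing if $j=1$.

It follows that $M\cdot\mathrm{OPT}\le(1+\varepsilon+\eta)\mathrm{ALG}+Mw(U)$. Now let the number of rounds tend to infinity, and then let $\eta$ tend to zero. ◀

▶ **Theorem 4.3.** *The optimal deterministic ratios in the loss model and the minimizer model are, respectively,*

*(1) $2n+1$ and $n$, for $n$ workers of unit price;*

*(2) $2h+1$ and $h$, on every finite graded lattice of height $h\ge1$, when infinite values are allowed.*

*For given class sizes, their suprema over divisible prices are $2N-1$ and $N-1$.*

**Proof.** The upper bounds are Theorems 3.3 and 3.4. Lemma 4.2 gives the lower bounds in (1), and it gives the suprema as $K\to\infty$.

For (2), fix a maximal chain. Any function on the chain becomes submodular when it is extended by $+\infty$. Hence Theorem 2.1 applies with $M=h+1$. ◀

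These bounds also show how the ratio depends on the spread of the prices.

▶ **Corollary 4.4.** *Let $n$ be sufficiently large and $n\le\Phi\le2^n$. In both models, the supremum of the optimal deterministic ratio over prices in $[1,\Phi]$ is $2^{\Theta(\sqrt{\log n\log\Phi})}$.*

**Proof.** Put $\lambda=\log\Phi/\log n$, so that $1\le\lambda\le n$.

For the upper bound, let $\ell=\lceil\sqrt\lambda\rceil$, and round each price up to one of $\Phi^{1/\ell},\Phi^{2/\ell},\dots,\Phi$. This changes costs by a factor of at most $\Phi^{1/\ell}$. Theorem 3.4 then gives a ratio of at most $3(n+1)^\ell\Phi^{1/\ell}=n^{O(\sqrt\lambda)}$.

For the lower bound, let $\ell=\lfloor\sqrt{1+\lambda/2}\rfloor\le\sqrt n$, and take $\ell$ classes of size at least $\lfloor n/\ell\rfloor$. Then $n^{\ell/2}\le N\le n^{2\ell}$. With $K=2nN$, the largest price is $K^{\ell-1}\le n^{2(\ell^2-1)}\le\Phi$. Lemma 4.2 gives a ratio of at least $(N-1)/2=n^{\Omega(\sqrt\lambda)}$. ◀

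## 5 The Work Function Algorithm

In this section, we consider the minimizer model with unit prices. For a nonempty family $\mathcal L\subseteq2^U$ and a function $W$ on $2^U$, define
$$(T_{\mathcal L}W)(X)=\min_{Y\in\mathcal L}\bigl(W(Y)+|X\triangle Y|\bigr).$$
Let $\mathcal L_t=\arg\min f_t$. The *work functions* are $W_0(X)=|X\triangle X_0|$ and $W_t=T_{\mathcal L_t}W_{t-1}$. They are integer-valued and $1$-Lipschitz, and $\mathrm{OPT}=\min W_T$.

The *work function algorithm* chooses any $X_t\in\mathcal L_t$ that minimizes $W_{t-1}(X_t)+|X_{t-1}\triangle X_t|$. Such a set can be found by one minimum cut computation. Take the networks of [15] for $\mathcal L_1,\dots,\mathcal L_t$, join consecutive copies of each worker by unit edges, and attach the two ends in the same way to the fixed sets $X_0$ and $X_{t-1}$.

The cost in round $t$ equals $W_t(X_{t-1})-W_t(X_t)$. Summing over the rounds gives the extended cost bound [8, 17]:
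$$\mathrm{ALG}+\mathrm{OPT}\le\sum_{t=1}^T\max_X\bigl(W_t(X)-W_{t-1}(X)\bigr).\tag{2}$$

### 5.1 Elementary Steps

An *elementary step* replaces $W$ by $T_{\mathcal E}W\ne W$, where $\mathcal E$ is the solution set of one elementary constraint. For a $1$-Lipschitz function $W$, the values on $\mathcal E$ do not change. The value at $X\notin\mathcal E$ becomes
$$\begin{cases}1+W(X-u)&\text{for the constraint }u\notin Y,\\ 1+W(X+u)&\text{for the constraint }u\in Y,\\ 1+\min\{W(X-u),W(X+v)\}&\text{for the constraint }u\in Y\Rightarrow v\in Y.\end{cases}\tag{3}$$
Thus no value decreases, and no value increases by more than $2$.

▶ **Lemma 5.1.** *The function $W_t$ is obtained from $W_{t-1}$ by finitely many elementary steps.*

**Proof.** Apply elementary steps for the constraints defining $\mathcal L_t$ for as long as possible. The values on $\mathcal L_t$ never change, and the function stays $1$-Lipschitz. So it never exceeds $W_t$. By integrality, the process stops at some $W'\le W_t$.

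If $X\notin\mathcal L_t$, then $X$ violates a constraint, and (3) shows that $W'(X)=1+W'(X')$ for a neighbor $X'$ of $X$. Repeating this argument, we reach a set $Y\in\mathcal L_t$ with $W'(X)\ge W'(Y)+|X\triangle Y|\ge W_t(X)$. ◀

By (2), it remains to count elementary steps.

### 5.2 Representation by Varieties

Let $\mathrm{Gr}(k)$ be the Grassmannian of $k$-dimensional subspaces of $\mathbb C^U$. It is a projective variety of dimension $k(n-k)$. We use the Zariski topology and the following standard facts about an irreducible variety $\mathcal Z$ (see [13]).

- Nonempty open subsets of $\mathcal Z$ are dense and irreducible, and proper closed subsets have smaller dimension.
- The closure of the image of $\mathcal Z$ under a morphism is irreducible. If all fibers have dimension at most $e$, this closure has dimension at least $\dim\mathcal Z-e$.

For a subspace $V\subseteq\mathbb C^U$, let $r_V(X)$ be the dimension of its projection to the coordinates in $X$. For an irreducible closed set $\mathcal Z\subseteq\mathrm{Gr}(k)$, put $r(X)=\max_{V\in\mathcal Z}r_V(X)$. An upper bound on a rank is a closed condition. Hence $\mathcal Z^\circ=\{V\in\mathcal Z\mid r_V=r\}$ is open and dense in $\mathcal Z$, and taking a closure does not change maximum ranks.

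We say that $\mathcal Z$ *represents* $W$ if
$$W(X)=W(\emptyset)+2r(X)-|X|\qquad\text{for all }X\subseteq U.$$
The single point $\mathbb C^{U\setminus X_0}$ represents $W_0$. We define the potential
$$\Psi(\mathcal Z)=\dim\mathcal Z+k(k+1)/2,$$
which lies between $0$ and $n(n+1)/2$.

▶ **Lemma 5.2.** *Suppose that $\mathcal Z$ represents $W$ and that an elementary step turns $W$ into $W'$. Then $W'$ is represented by a variety $\mathcal Z'$ with the following properties.*

*(a) For a constraint $u\in Y\Rightarrow v\in Y$ or $u\notin Y$, we have $W'(\emptyset)=W(\emptyset)$ and $\Psi(\mathcal Z')\ge\Psi(\mathcal Z)+1$.*

*(b) For a constraint $u\in Y$, we have $W'(\emptyset)=W(\emptyset)+2$ and $\Psi(\mathcal Z')\ge\Psi(\mathcal Z)-n$.*

**Proof.** *The constraint $u\in Y\Rightarrow v\in Y$.* For $\lambda\in\mathbb C$, let $A_\lambda$ be the invertible linear map that replaces the coordinate $x_u$ by $x_u+\lambda x_v$. Let $\mathcal Z'$ be the closure of $\{A_\lambda V\mid\lambda\in\mathbb C,\ V\in\mathcal Z\}$. It is irreducible because $\mathbb C\times\mathcal Z$ is irreducible, and it contains $\mathcal Z$.

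The rank of $X$ is unchanged unless $u\in X$ and $v\notin X$. In that case, regard the coordinates as linear forms on $V$. Some $x_u+\lambda x_v$ lies outside the span of the forms indexed by $X-u$ if and only if $x_u$ or $x_v$ does. So the new maximum rank is
$$r'(X)=\min\{r(X-u)+1,\ r(X+v)\}.$$
By (3), $\mathcal Z'$ represents $W'$. Since $W'\ne W$, we have $\mathcal Z\subsetneq\mathcal Z'$, and so $\dim\mathcal Z'\ge\dim\mathcal Z+1$.

*The constraint $u\notin Y$.* Let $e_u$ be the unit vector of $u$. If $e_u\in V$ for some $V\in\mathcal Z^\circ$, then $r(X)=r(X-u)+1$ whenever $u\in X$, and so $W'=W$. This is excluded. Hence $V\mapsto V+\mathbb Ce_u$ is a morphism from $\mathcal Z^\circ$ to $\mathrm{Gr}(k+1)$. Let $\mathcal Z'$ be the closure of its image.

The new rank is $r(X-u)+1$ if $u\in X$, and $r(X)$ otherwise. By (3), $\mathcal Z'$ represents $W'$. A fiber consists of hyperplanes in a fixed space of dimension $k+1$, so it has dimension at most $k$. Thus $\Psi$ increases by at least $-k+(k+1)=1$.

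*The constraint $u\in Y$.* If $r(\{u\})=0$, then $r(X+u)=r(X)$ for all $X$, and so $W'=W$. Hence $r(\{u\})=1$, and (3) gives $W'(\emptyset)=W(\emptyset)+2$. The map $V\mapsto V\cap\{x_u=0\}$ is a morphism from $\mathcal Z^\circ$ to $\mathrm{Gr}(k-1)$. Let $\mathcal Z'$ be the closure of its image.

The new rank is $r(X\cup\{u\})-1$, so $\mathcal Z'$ represents $W'$ by (3). A fiber consists of $k$-dimensional spaces that contain a fixed $(k-1)$-dimensional space, so it has dimension at most $n-k$. Thus $\Psi$ decreases by at most $(n-k)+k=n$. ◀

▶ **Theorem 5.3.** *In the minimizer model with unit prices, the work function algorithm satisfies $\mathrm{ALG}\le n\cdot\mathrm{OPT}+2n(n+1)$ under any tie-breaking rule. Hence its ratio is optimal.*

**Proof.** Let $s_a$ and $s_b$ be the numbers of elementary steps of types (a) and (b) between $W_0$ and $W_T$. Lemma 5.2 gives
$$s_a-ns_b\le n(n+1)/2,\qquad 2s_b\le W_T(\emptyset)\le\mathrm{OPT}+n.$$
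By (2),
$$\mathrm{ALG}+\mathrm{OPT}\le2(s_a+s_b)\le2(n+1)s_b+n(n+1)\le(n+1)\mathrm{OPT}+2n(n+1).$$
◀

## 6 More Than Two Tasks

As in [15, Section 5.1], an assignment to $m\ge3$ tasks is a partition $X=(X^1,\dots,X^m)$ of $U$. The distance between two assignments is the number of workers whose tasks differ. Each function has the form
$$f_t(X)=\sum_{j=1}^mf_t^j(X^j),$$
where every $f_t^j\colon2^U\to\mathbb R_{\ge0}$ is submodular.

The minimizer model is no longer a special case of the loss model, because subtracting $\min f_t$ may destroy the nonnegativity of the summands.

### 6.1 A Cubic Upper Bound

▶ **Theorem 6.1.** *For $m$ tasks and unit prices, the loss model has a deterministic $O(mn^3)$-competitive algorithm.*

**Proof.** We work in continuous time and in phases. For a fixed assignment $Y$, let $F(Y)$ be its loss since the start of the phase. The phase ends when $\min F=1$. Every path has loss plus movement at least $1$ in a completed phase.

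The algorithm keeps its assignment $X$ until $F(X)=2$, and then switches to a minimizer of $F$. It incurs loss at least $1$ during each stay that ends with a switch, and a switch costs at most $n$. So it suffices to bound the loss in a phase by $O(mn^2)$.

A *feature* is a condition of one of the forms "$u\in X^j$ and $v\notin X^j$", "$X^j=\emptyset$", or "$X^j=U$". There are $O(mn^2)$ features. For each feature $\varphi$, let $Z_\varphi$ be an assignment with this feature whose $F$-value stays below $2$ for the longest time in the phase. Since $F(X)<2$, we have $F(Z_\varphi)<2$ for every feature $\varphi$ of the current assignment $X$.

If $X^j\notin\{\emptyset,U\}$, then
$$X^j=\bigcup_{u\in X^j}\bigcap_{v\notin X^j}Z^j_{(j,u,v)}.$$
Otherwise, $X^j=Z_\varphi^j$ for the corresponding feature. By (1), the current loss rate of $X$ is therefore at most the sum of the loss rates of those $Z_\varphi$ with $F(Z_\varphi)<2$. Over the phase, each feature contributes at most $2$. ◀

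### 6.2 Lower Bounds

We use only three tasks. We impose elementary constraints on the sets $X^j$ by adding a penalty to $f_t^j$ for each violation. Such constraints can forbid the other tasks and fix unused workers to task $2$.

A Boolean variable $z$ is encoded by three workers $a_z,b_z,c_z$ with the constraints
$$a_z\notin X^3,\quad b_z\notin X^1,\quad c_z\notin X^2,\quad a_z\in X^2\Leftrightarrow b_z\in X^2,\quad b_z\in X^3\Leftrightarrow c_z\in X^3.$$
Their tasks must be $(1,3,3)$, meaning true, or $(2,2,1)$, meaning false. Thus $z$ is true exactly when $a_z\in X^1$, and false exactly when $c_z\in X^1$. So every clause with at most two literals is an elementary constraint on $X^1$.

A clause $z\Rightarrow z'\vee z''$ is encoded by one more worker $e$ with the constraints
$$e\in X^2\Rightarrow b_z\in X^2,\qquad e\in X^1\Rightarrow a_{z'}\in X^1,\qquad e\in X^3\Rightarrow b_{z''}\in X^3.$$

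▶ **Theorem 6.2.** *For $m\ge3$ tasks and unit prices, the optimal deterministic ratio is at least $2^{\lfloor n/3\rfloor}-1$ in the minimizer model, and it is $\Omega(n^3/\log n)$ in the loss model.*

**Proof.** *The minimizer model.* We may assume $n\ge3$. Encode $k=\lfloor n/3\rfloor$ variables, with penalty $n^2+2$ for each violated constraint. There are $2^k$ feasible assignments. Each is determined by $X^1$ and has $|X^1|=k$.

To forbid a feasible assignment $Z$, add to $f_t^1$ the function
$$S\mapsto|S|(n-|S|)+\mathbf 1[S=Z^1].$$
It is submodular, since every mixed second difference of the first term is $-2$ and the second term changes it by at most $1$. The minimizers of $f_t$ are now exactly the feasible assignments other than $Z$. Theorem 2.1 gives the bound.

*The loss model.* Use penalty $2n$ for each violated constraint. The system presented in each round will be satisfiable. A detour to a feasible assignment costs at most $2n$, so we may assume that the algorithm always satisfies the system.

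A *selector* is a complete binary tree of variables. Each internal node implies the disjunction of its children, each child implies its parent, and siblings exclude each other. Thus the true nodes form a path from the root to a leaf, or no node is true.

Let $k=\Theta(n)$ and $L=\Theta(k/\log k)$ be powers of two, with $k$ small enough that the following system uses at most $n$ workers. We impose it in every round.

- There are two selectors with true roots. Their leaves are $x_1,\dots,x_k$ and $x'_1,\dots,x'_k$.
- Each of these selectors has $k$ further variables. Through two-literal clauses, its $p$-th leaf forces them to equal the $p$-th word of the Hadamard code. Distinct words differ in $k/2$ positions.
- A third selector has root $z$ and leaves $z_1,\dots,z_L$.
- There are variables $y_1,\dots,y_k$ with the clauses $x_p\Rightarrow y_p\vee z$.

A feasible assignment has a *type* $(c,i)$. Here $c=(p,q)$ records the true leaves $x_p$ and $x'_q$. The index $i$ records the true leaf $z_i$, with $i=0$ if $z$ is false.

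Let $A(c,i)$ be the following assignment of type $(c,i)$. The variable $y_p$ is true exactly when $i=0$, and the other $y$-variables are false. A clause worker takes task $2$ if the premise of its clause is false, and otherwise takes the task of the first true conclusion. If the third selectors of $A(c,i)$ and $A(c,i')$ differ in $\Delta\ge1$ variables, then these assignments are at distance $O(\Delta)$, and $\Delta=O(\log L)$.

After the first round, the assignment of the algorithm has a type $(c,i)$, say with $c=(p,q)$. In the next round, we add the clause $\neg z_i$ if $i\ge1$, and the clause $\neg y_p\vee\neg x'_q$ if $i=0$. The algorithm must change its type.

We maintain one offline solution labeled by each type $(c',i')\ne(c,i)$. It occupies $A(c',i')$ if $c'=c$, and $A(c',0)$ otherwise. All these assignments satisfy the added clause. When the algorithm changes its type, the solution labeled by the new type takes the old type as its label.

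If $c$ is unchanged, only this solution moves. It pays $O(\Delta)$, where $\Delta$ is the number of variables that the algorithm changed in the third selector.

If $c$ changes, the algorithm pays at least $k/2$. The relabeled solution pays $O(k)$, and at most $2(L+1)$ other solutions pay $O(\log L)$ each. The total is $O(k)$.

So the $k^2(L+1)-1$ offline solutions together pay $O(\mathrm{ALG})$, apart from their initial moves. Since ALG is unbounded, the ratio is $\Omega(k^2L)=\Omega(n^3/\log n)$. ◀

## 7 Concluding Remarks

Theorems 3.3 and 3.4 use submodularity only through the first inequality in (1). They therefore also hold when each loss is the total weight of the violated clauses of a Horn formula, or when each round prescribes a nonempty family closed under intersection. Theorems 3.6 and 5.3 use more, namely Edmonds' duality and Birkhoff's representation.

We leave three questions open. The first is whether the bounds $2N-1$ and $N-1$ hold without divisibility. They do when all prices are equal, by Theorem 3.3, and when all prices are distinct, by the general upper bounds in [5, 18]. The second is whether the work function algorithm is $(2n+1)$-competitive in the loss model with unit prices. Our proof does not apply there, since the work functions need not come from linear matroids. The third is to close the logarithmic gap between Theorems 6.1 and 6.2.
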